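# Excluded minors for linear-programming relaxations of 3-terminal cuts

Claude

*Autonomous unpublished manuscript*

**Abstract**

The minimum weight of a 3-terminal cut is at most $\frac{12}{11}$ times the optimal value of the relaxation of Călinescu, Karloff, and Rabani, and this constant is known to be tight. We determine the graphs for which it can be replaced by 1. With three terminals, the relaxation is exact for all non-negative weights if and only if the graph does not have a six-node graph, the *sun*, as a rooted minor. Hence on a class closed under rooted minors the best constant is either 1 or at least $\frac{16}{15}$. We also show that the relaxation agrees with the older path-and-wye relaxation for all weights if and only if a seven-node graph, the *gear*, is excluded. When both are excluded, the path-and-wye system is totally dual integral, which extends Menger's theorem. For a single weight vector, deciding exactness is $\mathcal{NP}$-complete.

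## 1 Introduction

Let $G=(V,E)$ be an undirected graph with a set $T=\{t_1,t_2,t_3\}$ of *terminals*. A *3-cut* is a set of edges that meets every path between two terminals. For weights $c\in\mathbf R^E_+$, finding a 3-cut of least weight is $\mathcal{NP}$-hard [9]. Cheung, Cunningham, and Tang [5] compare three linear-programming lower bounds for this problem.

The first two go back to the polyhedral work of Chopra and Rao [6] and Cunningham [8]. A *$T$-path* is a path whose ends are distinct terminals. A *wye* is a tree whose leaves are exactly the three terminals. We write $x(F)$ for the sum of $x_e$ over the edges of $F$.

$$(LP1)\qquad \min\{cx:\ x\ge0,\ \ x(P)\ge1\text{ for each $T$-path }P\},$$

$$(LP2)\qquad \min\{cx:\ x\text{ is feasible for }(LP1),\ \ x(Y)\ge2\text{ for each wye }Y\}.$$

The third is due to Călinescu, Karloff, and Rabani [3]. Let $\triangle$ be the triangle in $\mathbf R^3$ whose corners are the unit vectors $e^1,e^2,e^3$. An *embedding* is a map $y:V\to\triangle$ with $y(t_i)=e^i$ for each $i$. It gives the edge $uv$ the length
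$$\ell^y_{uv}=\tfrac12\|y(u)-y(v)\|_1=\max_i|y_i(u)-y_i(v)|.$$
The relaxation is
$$(LP3)\qquad \min\{c\,\ell^y:\ y\text{ an embedding}\}.$$
Let $z_1,z_2,z_3$ be the three optimal values, and let $z_4$ be the least weight of a 3-cut. Then
$$z_1\le z_2\le z_3\le z_4 .$$

Cheung, Cunningham, and Tang [5], and independently Karger, Klein, Stein, Thorup, and Young [12], proved that $z_4\le\frac{12}{11}z_3$ and that no smaller constant works for all graphs. Their examples are large triangular grids. This leaves the question of how far the constant can be lowered when the graph is restricted.

Three small graphs will answer it. The *star* has one non-terminal, joined to each terminal. The other two are built on the hexagon $t_1v_{12}t_2v_{23}t_3v_{13}$:

- the *gear* has one more node $o$, joined to $v_{12},v_{13},v_{23}$;
- the *sun* has three more edges, forming a triangle on $v_{12},v_{13},v_{23}$.

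The gear and the sun are Cunningham's examples [8]; see [5, Figure 1]. They supported his conjecture that $z_4\le\frac{16}{15}z_2$, which the grids later refuted.

In this paper we show that each of these graphs is the only obstruction to one equality in the chain. We have $z_1=z_2$ for all weights exactly when $G$ has no rooted star minor, which is immediate. We have $z_2=z_3$ for all weights exactly when it has no rooted gear minor, and $z_3=z_4$ for all weights exactly when it has no rooted sun minor. So, on a class closed under rooted minors, $\frac{12}{11}$ can be lowered below $\frac{16}{15}$ only by excluding the sun, and then it drops to 1.

When the gear and the sun are both excluded and the weights are integers, we prove that $z_4$ equals the largest value of an *integral* packing of paths and wyes. Finally, we show that it is $\mathcal{NP}$-complete to decide whether $z_3=z_4$ for one given weight vector.

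The closest earlier result that we know is that of Naves and Jost [13]. They characterize by excluded vertex-minors the total dual integrality of the path system for separating terminals by deleting *nodes*. For edge cuts, Erdős and Székely [10] give a min–max theorem for multiway cuts in trees. Excluded minors also govern natural relaxations of the cut polytope [1] and the cut dominant [7]. We know of no earlier characterization for $(LP2)$ or $(LP3)$. Recent work on the relaxation of [3] concerns its worst-case ratio for many terminals, now known to lie between $1.2325$ [4] and $1.2787$ [2].

## 2 Polyhedra and minors

Graphs may have parallel edges but have no loops. Throughout, $H$ denotes $G-T$.

A *labelling* is a map $\sigma:V\to\{1,2,3\}$ with $\sigma(t_i)=i$. It *cuts* the edges whose ends have different labels, and $\chi^\sigma$ is the incidence vector of this set. The set is a 3-cut, and every 3-cut contains such a set.

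Let $Q_1$ and $Q_2$ be the feasible regions of $(LP1)$ and $(LP2)$, and put
$$Q_3=\{x:\ x\ge\ell^y\text{ for some embedding }y\},\qquad Q_4=\operatorname{conv}\{\chi^\sigma\}+\mathbf R^E_+ .$$
Each $Q_r$ is a polyhedron in $\mathbf R^E_+$ with recession cone $\mathbf R^E_+$, and $z_r=\min\{cx:x\in Q_r\}$. Hence $z_r=z_{r+1}$ for all $c\ge0$ if and only if $Q_r=Q_{r+1}$.

A labelling is an embedding into the corners of $\triangle$. In any embedding the distance from $y(v)$ to $e^i$ is $1-y_i(v)$, and these three distances add up to 2. It follows that $Q_1\supseteq Q_2\supseteq Q_3\supseteq Q_4$.

A connected subgraph containing $T$ contains either a wye or two edge-disjoint $T$-paths. So a vector $x\ge0$ is in $Q_2$ if and only if
$$x(F)\ge|V(F)\cap T|-1\quad\text{for every connected subgraph }F. \tag{1}$$

A random labelling *fits* $x$ if it cuts each edge $e$ with probability at most $x_e$. Thus $x\in Q_4$ if and only if some random labelling fits $x$. A point $x$ of $Q_r$ is *minimal* if no other point of $Q_r$ is $\le x$. Extreme points are minimal.

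A *rooted minor* of $G$, or simply a *minor*, is obtained by deleting edges, deleting non-terminals, and contracting edges that have a non-terminal end. A node contracted into a terminal becomes that terminal. Loops are discarded.

**Lemma 1** *Let $r\in\{1,2,3,4\}$ and $e\in E$.*

*(a) $Q_r(G\backslash e)$ is the projection of $Q_r(G)$.*

*(b) Suppose that $e$ has a non-terminal end, $x\ge0$, and $x_e=0$. Then $x\in Q_r(G)$ if and only if its restriction is in $Q_r(G/e)$.*

*(c) For any weights on a minor of $G$, there are weights on $G$ giving the same values $z_1,\dots,z_4$.*

**Proof.** In (a), restriction preserves feasibility, and a point of $Q_r(G\backslash e)$ extends by setting $x_e=2$.

In (b) with $r=3,4$, the embeddings and labellings of $G/e$ correspond to those of $G$ that agree on the ends of $e$. For $r=1,2$, a connected subgraph of either graph gives a connected subgraph of the other with no greater length and at least the same terminals.

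For (c), consider one operation at a time. Removing an isolated non-terminal changes nothing. Give a deleted or discarded edge weight zero, and give a contracted edge $e$ a large weight. There are finitely many extreme points, so a large enough weight forces $x_e=0$ at an optimum. Now apply (a) and (b). $\square$

**Theorem 2** *Let $G$ be a graph with three terminals.*

*(a) $z_1=z_2$ for all $c\ge0$ if and only if $G$ has no star minor.*

*(b) $z_2=z_3$ for all $c\ge0$ if and only if $G$ has no gear minor.*

*(c) $z_3=z_4$ for all $c\ge0$ if and only if $G$ has no sun minor.*

*When the minor is present, some weights make the ratio of the two values at least $\frac43$, $\frac{16}{15}$, and $\frac{16}{15}$, respectively.*

By Lemma 1(c), the last sentence and the "only if" statements need to be checked only on the three graphs themselves.

For the star with unit weights, $z_1=\frac32$ and $z_2=2$.

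Give the gear unit weights. The vector equal to $\frac12$ on the hexagon and $\frac14$ on the edges at $o$ is in $Q_2$, so $z_2\le\frac{15}4$. Let $\{i,j,l\}=\{1,2,3\}$. In any embedding the path $t_iv_{ij}t_j$ has length $1+y_l(v_{ij})$, and the edge $ov_{ij}$ has length at least $y_l(o)-y_l(v_{ij})$. Adding over the three pairs gives $z_3\ge4$.

Give the sun weight 2 on the hexagon and 1 on the triangle. Placing $v_{ij}$ at $\frac12(e^i+e^j)$ gives $z_3\le\frac{15}2$. A labelling that cuts only three hexagon edges gives each $v_{ij}$ the label $i$ or $j$. These three labels are not all equal, so at least two triangle edges are cut. Every other labelling cuts at least four hexagon edges. Hence $z_4\ge8$.

A graph with no star minor has no wye, so (a) is proved. We complete (b) and (c) in Section 4, where we also prove the last sentence of the following consequence.

**Corollary 3** *On a class of graphs closed under rooted minors, the supremum of $z_4/z_3$ is 1 if the class does not contain the sun, and is at least $\frac{16}{15}$ otherwise. On the class of minors of the sun it equals $\frac{16}{15}$.*

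For example, adding a triangle on $T$ to the sun gives the octahedron, which has treewidth 4. So $(LP3)$ is exact whenever $G$ together with a triangle on $T$ has treewidth at most 3. The three conditions of Theorem 2 can be tested in polynomial time, since this is so for any fixed rooted minor [15].

A *packing* is a list of $T$-paths and wyes, with repetitions allowed, that uses each edge $e$ at most $c_e$ times. Its *value* is the number of paths plus twice the number of wyes. Packings are the integral feasible solutions of the dual of $(LP2)$.

**Theorem 4** *For a graph $G$ with three terminals, the following are equivalent.*

*(i) $G$ has neither a gear minor nor a sun minor.*

*(ii) $z_2=z_4$ for all $c\ge0$.*

*(iii) For every integral $c\ge0$, the largest value of a packing equals the least weight of a 3-cut.*

Theorem 2 shows that (i) and (ii) are equivalent, and (iii) implies (ii) by weak duality. The remaining implication is proved in Section 5. When $t_3$ is isolated, (iii) is Menger's theorem for edge-disjoint paths.

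## 3 Geodesics

Given $x\in Q_1$, a *geodesic* is a $T$-path $P$ with $x(P)=1$. We first show that when two terminals are not joined by a geodesic, a 3-cut can be split off from $x$.

**Lemma 5** *Let $r\in\{2,3\}$, and let $x$ be a minimal point of $Q_r$ with all components positive. Suppose that no geodesic joins $t_1$ and $t_2$. Let $\sigma_0$ give every non-terminal the label 3. Then*
$$x=\varepsilon\chi^{\sigma_0}+(1-\varepsilon)x'$$
*for some $x'\in Q_r$ and some $\varepsilon$ with $0<\varepsilon<1$.*

**Proof.** The labelling $\sigma_0$ cuts exactly the edges incident with $t_1$ or $t_2$.

Let $r=2$. A geodesic joins $t_3$ to one of the other terminals and avoids the remaining one, so $\sigma_0$ cuts it once. Also, $\sigma_0$ cuts every wye twice. Thus each constraint that is tight at $x$ is tight at $\chi^{\sigma_0}$, and any small $\varepsilon$ will do.

Let $r=3$. By minimality, $x=\ell^y$ for some embedding $y$. Put $Z=\{v:y_3(v)=0\}$. Let $A$ be the set of nodes reachable from $t_1$ by a path in $Z$ along which $y_1$ never increases. Such a path ending at $t_2$ would be a geodesic, so $t_2\notin A$. Define a labelling $\tau$ by setting, for each non-terminal $v$,
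$$\tau(v)=\begin{cases}3,& v\notin Z,\\ 2,& v\in A,\text{ or } y(v)=e^2,\\ 1,&\text{otherwise.}\end{cases}$$
Since $x>0$, the coordinate $y_1$ strictly decreases along the paths defining $A$. It follows that $y_{\tau(v)}(v)>0$ for every $v$. Put $\hat y(v)=y(v)-\varepsilon e^{\tau(v)}$. For small $\varepsilon$, the map $y'=\hat y/(1-\varepsilon)$ is an embedding. We compare the lengths of edges under $\hat y$ and $y$.

Consider an edge $t_iv$ with $i\in\{1,2\}$. A neighbour of $t_1$ in $Z$ lies in $A$. A neighbour of $t_2$ is not in $A$ and is not placed at $e^2$. Hence $\tau(v)\ne i$, and the new length is $1-\varepsilon-y_i(v)=x_{t_iv}-\varepsilon$.

Consider any other edge $uv$. If $\tau(u)=\tau(v)$, its length is unchanged. Otherwise we can name the ends so that either $\tau(v)=3$, or $\tau(v)=1$ and $\tau(u)=2$. In both cases the definition of $\tau$ gives $y_{\tau(v)}(v)>y_{\tau(v)}(u)$. For small $\varepsilon$, the difference in this coordinate shrinks by $\varepsilon$. Only one other difference changes, and by at most $\varepsilon$. So the length does not increase.

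Therefore $(1-\varepsilon)\ell^{y'}\le x-\varepsilon\chi^{\sigma_0}$, which proves the lemma. $\square$

Next we show that a geodesic leaves no freedom to an embedding or a random labelling. This allows the standard device of joining two distributions that agree on a separator.

**Lemma 6** *Let $x\in Q_1$, and let $P$ be a geodesic from $t_i$ to $t_j$.*

*(a) Suppose that an embedding $y$ has $\ell^y\le x$ on $P$. If $v$ is at distance $\alpha$ from $t_i$ along $P$, then $y(v)=(1-\alpha)e^i+\alpha e^j$.*

*(b) A random labelling that fits $x$ cuts exactly one edge of $P$, and this edge is $e$ with probability $x_e$.*

*(c) Let $G=G'\cup G''$, where both subgraphs contain $P$ and their common nodes are $V(P)\cup T$. Random labellings of $G'$ and $G''$ that fit $x$ are the restrictions of a random labelling of $G$ that fits $x$.*

**Proof.** In (a), we have $1-y_i(v)\le\alpha$ and $1-y_j(v)\le1-\alpha$, and these determine $y(v)$. In (b), at least one edge of $P$ is always cut, while the expected number is at most $x(P)=1$. In (c), part (b) shows that the two labellings have the same distribution on $V(P)\cup T$. Draw the labels there first, and then draw each side from its conditional distribution. $\square$

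We use a lemma of Wood and Linusson [17], also stated in [11, Lemma 1]. *For distinct nodes $a,b,c$ of a graph, either there are three disjoint, connected, pairwise adjacent node-sets containing $a,b,c$ respectively, or there is a node, possibly one of these three, whose deletion leaves at most one of $a,b,c$ in each component.*

**Lemma 7** *Suppose that no edge joins two terminals. Let $x\in Q_2$ be positive, and let $P_{12},P_{13},P_{23}$ be geodesics joining the three pairs of terminals. Let $B_{ij}$ be the set of internal nodes of $P_{ij}$.*

*(a) The sets $B_{ij}$ are non-empty, disjoint, and contain no terminal.*

*(b) Suppose that $G$ has no sun minor and that $H-B_{ij}$ is connected for each pair. Then $H$ is connected, and it has a node $s$ such that the sets $B_{ij}$ lie in three different components of $H-s$. In particular, $G$ has a gear minor.*

**Proof.** (a) The sets are non-empty by assumption. A path through all three terminals has length at least 2, so they contain no terminal. Suppose that $v\in B_{12}\cap B_{13}$. Then $P_{12}$ together with the part of $P_{13}$ from $v$ to $t_3$ has length less than 2, contrary to (1).

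(b) The connected graphs $H-B_{12}$ and $H-B_{13}$ cover the nodes of $H$ and share $B_{23}$, so $H$ is connected. Contract each $B_{ij}$ to one node, and apply the lemma of Wood and Linusson to these three nodes of the contracted graph.

Its first outcome gives a sun minor, because $B_{ij}$ is adjacent to both $t_i$ and $t_j$. In the second outcome, the deleted node $s$ is not one of the contracted sets, because each $H-B_{ij}$ is connected. So $s$ is as required. Contracting the three components of $H-s$ that contain the sets $B_{ij}$ gives a gear minor with $o=s$. $\square$

## 4 Proof of Theorem 2

Let $r=2$ for part (b) and $r=3$ for part (c). Take a counterexample $G$ with $|V|+|E|$ minimum. Then $Q_r=Q_{r+1}$ for every proper minor of $G$, but some extreme point $x$ of $Q_r(G)$ is not in $Q_{r+1}(G)$.

No edge joins two terminals. Indeed, such an edge $e$ has $x_e\ge1$ and has length 1 in every embedding, so the result for $G\backslash e$ would put $x$ in $Q_{r+1}$. Also $x>0$, by Lemma 1(b).

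Every two terminals are joined by a geodesic. Otherwise Lemma 5 and the extremality of $x$ would give $x=\chi^{\sigma_0}\in Q_4$. Choose $P_{ij}$ and $B_{ij}$ as in Lemma 7. The three geodesics form a cycle $C$.

### Graphs with no gear

Place the nodes of $C$ in $\triangle$ as prescribed by Lemma 6(a). Each edge $e$ of $C$ then has length $x_e$.

A *bridge* is either a chord of $C$, or a component of $G-V(C)$ together with its edges to $C$. Each edge and each node outside $C$ belongs to exactly one bridge.

A bridge attached to all three sets $B_{ij}$ would give a gear minor. So the attachments of any bridge lie on two of the geodesics. The bridge and these two geodesics form a proper subgraph containing $T$. By the choice of $G$, this subgraph has an embedding with lengths at most $x$. By Lemma 6(a), that embedding agrees with the positions already chosen on $C$.

The embeddings of the bridges therefore combine into an embedding $y$ of $G$ with $\ell^y\le x$. So $x\in Q_3$, a contradiction.

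### Graphs with no sun

Here $x=\ell^y$ for some embedding $y$. Suppose that $H-B_{ij}$ is disconnected, and let $K$ be the node-set of one of its components. Both $G[K\cup B_{ij}\cup T]$ and $G-K$ are proper subgraphs, so each has a random labelling that fits $x$. Lemma 6(c) gives $x\in Q_4$, a contradiction.

Thus Lemma 7(b) applies and gives a node $s$. For each component $D$ of $H-s$, form a proper minor $G_D$ by contracting all the other components into $s$. These components contain at least two of the sets $B_{ij}$. Hence $s$ is adjacent to all three terminals in $G_D$.

The restriction of $y$ to $V(D)\cup\{s\}\cup T$ is an embedding of $G_D$. By the choice of $G$, some random labelling $\sigma_D$ fits its lengths. The edges from $s$ to the terminals give
$$\Pr[\sigma_D(s)\ne i]\le1-y_i(s),\qquad i=1,2,3.$$
Both sides add up to 2. So $\Pr[\sigma_D(s)=i]=y_i(s)$, whatever the component $D$.

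Now draw the label of $s$ from the distribution $y(s)$, and label each $D$ according to $\sigma_D$ conditioned on that label. This random labelling of $G$ fits $x$, a contradiction. $\square$

### The ratio for the sun

To finish Corollary 3, let $G$ be the sun, and let $x=\ell^y$ be an extreme point of $Q_3$ outside $Q_4$. All proper minors of $G$ have $Q_3=Q_4$. So, as above, $x>0$ and there are three geodesics. These must be the paths $t_iv_{ij}t_j$.

Thus $v_{ij}$ lies strictly between $e^i$ and $e^j$, and $y$ has three free parameters. The edge $v_{ij}v_{il}$ has length $1-\min\{y_i(v_{ij}),y_i(v_{il})\}$. If any of the three minima is not a tie, we can move $y$ in two opposite directions along which $\ell^y$ is affine and non-constant. This contradicts extremality. So all three are ties, and every $x_e$ equals $\frac12$.

With probability $\frac15$, give all three non-terminals one uniformly chosen label. With probability $\frac45$, order the labels at random and give $v_{ij}$ the earlier of $i$ and $j$. Every edge is cut with probability $\frac8{15}$, so $\frac{16}{15}x\in Q_4$. Hence $z_4\le\frac{16}{15}z_3$ for the sun. $\square$

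## 5 Proof of Theorem 4

In this section $G$ has no gear or sun minor. So $Q_2=Q_4$ for $G$ and all its minors, and we call this polyhedron $Q$.

Let $x$ be a minimal point of $Q$. A random labelling that fits $x$ then cuts each edge $e$ with probability exactly $x_e$. Let $\mathcal L(x)$ be the set of labellings that have positive probability in some random labelling fitting $x$. An edge $e$ is cut by a member of $\mathcal L(x)$ if and only if $x_e>0$. We need three more terms.

- A node $v$ *takes* the label $i$ if $\sigma(v)=i$ for some $\sigma\in\mathcal L(x)$.
- An edge of $H$ is *$i$-level* if every $\sigma\in\mathcal L(x)$ gives the label $i$ to both of its ends or to neither.
- An *$i$-plateau* is the node-set of a component of the graph formed by $V(H)$ and the $i$-level edges, provided that its nodes take the label $i$.

A *plateau* is an $i$-plateau for some $i$. The proof rests on the following lemma.

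**Lemma 8** *Let $x$ be a positive minimal point of $Q$. If $\varphi:V\backslash T\to\mathbf R$ has an integral sum on every plateau, then $\varphi$ is integer-valued.*

We first use the lemma to round a fractional packing, and then prove it.

### Rounding a packing

Let $c\ge0$ be integral. An edge joining two terminals is in every 3-cut, so we pack it as a path $c_e$ times and delete it. If an edge of positive weight is cut by no optimal labelling, lowering its weight by 1 does not change $z_4$. Repeat this as long as possible. Then delete the edges of weight zero and the isolated non-terminals.

Now $c>0$, and every edge is cut by an optimal labelling. Let $x$ be the average of $\chi^\sigma$ over all optimal labellings. It is positive and minimal, and $\mathcal L(x)$ is the set of optimal labellings.

Let $\lambda$ be an optimal solution of the dual of $(LP2)$. Its value is $z_4$. Call a path or wye $Y$ *used* if $\lambda_Y>0$. Complementary slackness gives two facts.

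1. The used trees containing an edge $e$ have total weight exactly $c_e$.
2. Every $\sigma\in\mathcal L(x)$ cuts a used path once and a used wye twice. So each of the resulting pieces contains exactly one terminal and carries its label.

Every non-terminal $v$ takes at least two labels. For $v$ lies on a used tree, and if it always had the label $i$, then the path in that tree from $v$ to $t_i$ would never be cut.

Root each used wye at its node of degree 3, and root each used path at any internal node. Every root is a non-terminal. For each terminal $t_i$ of a used tree $Y$, send $\lambda_Y$ units along $Y$ from the root to $t_i$. Let $f_i$ be the total flow sent to $t_i$.

For a non-terminal $v$, let $g_i(v)$ be the net outflow of $f_i$ at $v$, and let $m(v)$ be the total weight of the trees rooted at $v$. If $v$ takes $i$, then every used tree through $v$ contains $t_i$. Hence
$$0\le g_i(v)\le m(v),\quad\text{with } g_i(v)=m(v)\text{ if $v$ takes }i. \tag{2}$$
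The value of a tree is one less than its number of terminals, so
$$\sum_{v\notin T}\big(g_1(v)+g_2(v)+g_3(v)-m(v)\big)=z_4. \tag{3}$$

Suppose that $f_i$ uses an edge in the direction from $u$ to $v$. By fact 2, every $\sigma\in\mathcal L(x)$ that cuts this edge has $\sigma(v)=i$. Some such $\sigma$ exists. So each direction of an edge is used by at most one flow, and no flow uses both directions.

Let $\{i,j,l\}=\{1,2,3\}$. Call an edge *$l$-shared* if it is used by $f_i$ and $f_j$. Such an edge has two non-terminal ends and is $l$-level. It carries the two flows in opposite directions, with total $c_e$. An edge that is not shared carries $c_e$ units of a single flow.

For each $l$, fix an order $i,j$ of the other two labels. Let $\varphi_l(v)$ be the net outflow of $f_i$ at $v$ along the $l$-shared edges. The net outflow of $f_j$ along these edges differs from it by an integer. Therefore
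$$g_1\equiv\varphi_2+\varphi_3,\qquad g_2\equiv\varphi_1+\varphi_3,\qquad g_3\equiv\varphi_1+\varphi_2\pmod 1.$$
If $v$ takes both $i$ and $j$, then (2) gives $\varphi_i(v)\equiv\varphi_j(v)$. So we can choose $\varphi(v)$ congruent to $\varphi_l(v)$ for every label $l$ that $v$ takes.

No $l$-shared edge leaves an $l$-plateau, so $\varphi_l$ sums to zero on it. Thus $\varphi$ has an integral sum on every plateau. By Lemma 8,
$$\varphi_l(v)\text{ is an integer whenever $v$ takes }l. \tag{4}$$

Now, for each $l$, round $f_i$ on the $l$-shared edges. By the integrality theorem for network flows, this can be done so that each edge value and each net outflow $\varphi_l(v)$ goes to its floor or its ceiling. Give $f_j$ the rest of the capacity of these edges.

This changes $g_i(v)$ and $g_j(v)$ by the same amount $\delta_l(v)$, where $|\delta_l(v)|<1$ and $\sum_v\delta_l(v)=0$. By (4), $\delta_l(v)=0$ if $v$ takes $l$. After the three roundings the flows are integral and still respect the capacities. Let $g'_i$ be their net outflows, and put $m'=m+\delta_1+\delta_2+\delta_3$. Then (3) holds for $g'$ and $m'$.

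If $v$ takes all three labels, then all three $g'_i(v)$ equal $m'(v)$. Otherwise $v$ misses exactly one label $l$, and
$$g'_i(v)=g'_j(v)=m'(v),\qquad 0\le g'_l(v)=g_l(v)\le m(v)<m'(v)+1.$$
Since $g'_l(v)$ and $m'(v)$ are integers, $g'_l(v)\le m'(v)$.

Decompose the flows, discarding cycles, to get $g'_i(v)$ paths from each non-terminal $v$ to $t_i$. Divide the paths starting at $v$ into $m'(v)$ groups of two or three paths with distinct terminal ends. A group of two contains a $T$-path. A group of three contains a wye or two edge-disjoint $T$-paths. By (3), we obtain a packing of value $z_4$. $\square$

### Proof of Lemma 8

Take a counterexample with $|V|+|E|$ minimum and, subject to this, with $|\mathcal L(x)|$ minimum. No edge joins two terminals, since deleting such an edge preserves the minimality of $x$ and does not change $\mathcal L(x)$.

**Case 1:** *Some two terminals, say $t_1$ and $t_2$, are not joined by a geodesic.*

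If $x=\chi^{\sigma_0}$, then $H$ has no edges and each of its nodes is a plateau, so $\varphi$ is integral. Assume that $x\ne\chi^{\sigma_0}$.

By Lemma 5, write $x=\varepsilon\chi^{\sigma_0}+(1-\varepsilon)x'$ with $x'\in Q$ and $\varepsilon\in(0,1)$ as large as possible. The maximum exists, because values tending to 1 would give $x\ge\chi^{\sigma_0}$, contrary to minimality. The point $x'$ is minimal, and $\mathcal L(x')\subseteq\mathcal L(x)$. The inclusion is strict, since $\sigma_0\in\mathcal L(x')$ would allow a larger $\varepsilon$.

An edge with $x'_e=0$ joins a non-terminal to $t_1$ or $t_2$. Let $A$ be the set of these non-terminals. Suppose that $v\in A$ is joined in this way to $t_i$. Every member of $\mathcal L(x')$ gives $v$ the label $i$, and every edge of $H$ is cut by one of them. So no edge at $v$ is $i$-level for $x$. Hence $\{v\}$ is a plateau for $x$, and $\varphi(v)$ is an integer.

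Contract the edges with $x'_e=0$ to get $G'$. By Lemma 1(b), $x'$ restricts to a positive minimal point for $G'$, and the members of $\mathcal L(x')$ are unchanged by the contraction.

We claim that each $j$-plateau $\Pi$ of $(G',x')$ is a union of $j$-plateaus of $(G,x)$. Let $u\in\Pi$, and let $uw$ be $j$-level for $x$. Then it is $j$-level for $x'$, and $w$ takes $j$ for $x'$. If $w$ were in $A$, then $j$ would be its fixed label, and we have seen that no edge at $w$ is level for that label. So $w\in\Pi$, which proves the claim.

Thus $\varphi$ satisfies the hypothesis for $(G',x')$. By the choice of the counterexample, it is integral outside $A$ as well, a contradiction.

**Case 2:** *Every two terminals are joined by a geodesic.*

By Lemma 7, there is a geodesic $P$, say from $t_1$ to $t_2$, whose set $B$ of internal nodes leaves $H-B$ disconnected. Each member of $\mathcal L(x)$ cuts exactly one edge of $P$, and each edge of $P$ is cut by some member. So every node of $B$ takes exactly the labels 1 and 2, and no plateau contains two nodes of $B$.

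Let $K$ be the node-set of a component of $H-B$. Put $G_K=G[K\cup B\cup T]$, and let $x_K$ be the restriction of $x$. By Lemma 6(c), every random labelling of $G_K$ that fits $x_K$ extends to one of $G$ that fits $x$. It follows that $x_K$ is minimal and that $\mathcal L(x_K)$ consists of the restrictions of the members of $\mathcal L(x)$. In particular, a plateau of $G_K$ that avoids $B$ is a plateau of $G$, so $\varphi$ has an integral sum on it.

For $p\in B$ and $i\in\{1,2\}$, let $a_i(p)$ be the sum of $\varphi$ over the nodes other than $p$ in the $i$-plateau of $G_K$ containing $p$. For $\sigma\in\mathcal L(x_K)$, the $i$-plateaus to which $\sigma$ gives the label $i$, for $i=1,2,3$, partition $K\cup B$. Hence
$$\sum_{v\in K}\varphi(v)\equiv\sum_{p\in B}a_{\sigma(p)}(p)\pmod 1.$$
Fix $p\in B$. Apply this congruence to two labellings, one cutting each of the two edges of $P$ at $p$. On $B$ they differ only at $p$, so $a_1(p)\equiv a_2(p)$.

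Consequently, the function equal to $\varphi$ on $K$ and to $-a_1$ on $B$ has an integral sum on every plateau of $G_K$. Since $G_K$ is smaller than $G$, the function $\varphi$ is integral on $K$.

This holds for every $K$, so $\varphi$ is integral outside $B$. Finally, the 1-plateau of $G$ containing $p\in B$ has no other node in $B$, so $\varphi(p)$ is an integer too. This is a contradiction. $\square$

## 6 Bad examples for fixed weights

Theorem 2 describes when equality holds for all weights. For one weight vector the question is hard. Our construction is related in spirit to that of Průša and Werner [14], who encode general linear programs in this relaxation.

**Theorem 9** *Given $G$ with three terminals and integral $c\ge0$, it is $\mathcal{NP}$-complete to decide whether $z_3=z_4$. This remains true for instances with $z_2=z_3$.*

**Proof.** A labelling of weight $z_3$ is a certificate. We reduce from the following $\mathcal{NP}$-complete problem [16]: given triples of Boolean variables, is there an assignment that makes exactly one variable true in each triple?

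We construct a list of paths and wyes, together with an embedding $y$. The graph is the union of the list, and $c_e$ is the number of members containing $e$. Let $N$ be the value of the list as a packing.

Suppose that $y(v)-y(u)$ is a positive multiple of $e^i-e^j$. To *link* $u$ and $v$ is to add two wyes:

- the path $u,v,t_i$, with edges from $u$ to the other two terminals;
- the path $v,u,t_j$, with edges from $v$ to the other two terminals.

Both have length 2 under $y$. A labelling cuts the first exactly twice if and only if $\sigma(v)\in\{\sigma(u),i\}$, and similarly for the second. So it cuts both exactly twice if and only if
$$\sigma(u)=\sigma(v)\quad\text{or}\quad(\sigma(u),\sigma(v))=(j,i). \tag{5}$$

For each variable $p$ and each ordered pair $i\ne j$, take a node $p_{ij}$ at $\frac13e^i+\frac23e^j$, and add the path $t_i,p_{ij},t_j$. Link $p_{ij}$ to $p_{il}$ and to $p_{lj}$, where $l$ is the third label. For each triple $(p,q,r)$, take a node $w$ at the centre of $\triangle$, and link it to $p_{12}$, $q_{23}$, and $r_{31}$.

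The list is a packing, and $c\,\ell^y=N$. Hence $z_2=z_3=N$. Moreover, $z_4=N$ if and only if some labelling cuts every listed path once and every listed wye twice.

The paths require that $\sigma(p_{ij})\in\{i,j\}$. Read $i$ as true and $j$ as false. By (5), the links among the six nodes of a variable require exactly that their truth values agree. The links at $w$ require exactly that $\sigma(w)=1$ if and only if $p$ is true, $\sigma(w)=2$ if and only if $q$ is true, and $\sigma(w)=3$ if and only if $r$ is true. So the labelling exists if and only if the required assignment does. $\square$

## 7 Concluding Remarks

All the results above are for three terminals. With more terminals, a sun minor rooted at any three of them, and avoiding the others, still prevents the relaxation of [3] from being exact for all weights. We do not know whether it is the only obstruction. The proof of Lemma 5 uses the linear order of the points with $y_3=0$, and the corresponding face of a larger simplex has no such order.

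Two questions remain for three terminals. Corollary 3 shows that the two smallest ratios of classes closed under rooted minors are $1$ and $\frac{16}{15}$. Which values between $\frac{16}{15}$ and $\frac{12}{11}$ occur? Also, by Lemma 1(c), the graphs that satisfy Cunningham's inequality $z_4\le\frac{16}{15}z_2$ for all weights form such a class. What are its excluded minors?

## References

[1] F. Barahona and A.R. Mahjoub, On the cut polytope, *Math. Programming* 36 (1986), 157–173.

[2] J. Brakensiek, N. Huang, A. Potechin, and U. Zwick, Improved approximation algorithms for Multiway Cut by large mixtures of new and old rounding schemes, arXiv:2603.28700, 2026.

[3] G. Călinescu, H. Karloff, and Y. Rabani, An improved approximation algorithm for MULTIWAY CUT, *J. Comput. Syst. Sci.* 60 (2000), 564–574.

[4] D. Chakarov and Y. Makarychev, An integrality-gap lower bound of 1.2325 for Minimum Multiway Cut, arXiv:2611.06957, 2026.

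[5] K.K.H. Cheung, W.H. Cunningham, and L. Tang, Optimal 3-terminal cuts and linear programming, *Math. Programming* 106 (2006), 1–23.

[6] S. Chopra and M.R. Rao, On the multiway cut polyhedron, *Networks* 21 (1991), 51–89.

[7] M. Conforti, S. Fiorini, and K. Pashkovich, Cut dominants and forbidden minors, arXiv:1502.07714, 2015.

[8] W.H. Cunningham, The optimal multiterminal cut problem, in: *Reliability of Computer and Communication Networks*, American Math. Soc., pp. 105–120, 1991.

[9] E. Dahlhaus, D. Johnson, C. Papadimitriou, P. Seymour, and M. Yannakakis, The complexity of multiterminal cuts, *SIAM J. Comput.* 23 (1994), 864–894.

[10] P.L. Erdős and L.A. Székely, On weighted multiway cuts in trees, *Math. Programming* 65 (1994), 93–105.

[11] R. Fabila-Monroy and D.R. Wood, Rooted $K_4$-minors, arXiv:1102.3760, 2011.

[12] D. Karger, P. Klein, C. Stein, M. Thorup, and N. Young, Rounding algorithms for a geometric embedding of minimum multiway cut, *Math. Oper. Res.* 29 (2004), 436–461.

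[13] G. Naves and V. Jost, The graphs with the max-Mader-flow-min-multiway-cut property, arXiv:1101.2061, 2011.

[14] D. Průša and T. Werner, LP relaxation of the Potts labeling problem is as hard as any linear program, *IEEE Trans. Pattern Anal. Mach. Intell.* 39 (2017), 1469–1475.

[15] N. Robertson and P.D. Seymour, Graph minors XIII. The disjoint paths problem, *J. Combin. Theory Ser. B* 63 (1995), 65–110.

[16] T.J. Schaefer, The complexity of satisfiability problems, *Proc. ACM Symp. on the Theory of Computing*, pp. 216–226, 1978.

[17] D.R. Wood and S. Linusson, Thomassen's choosability argument revisited, *SIAM J. Discrete Math.* 24 (2010), 1632–1637.
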